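# Learning the Mutual Linear Structure of Inverse Covariances from Groups of Fixed Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that many groups of Gaussian measurements have inverse covariances in one unknown linear subspace. We ask which subspaces are recovered by likelihood methods when the number of groups grows and their size stays fixed. We prove that the joint likelihood equations for the subspace are exactly unbiased if and only if the model is a minimal submanifold of the positive definite cone. In that case, maximum likelihood recovers the subspace at the parametric rate for every sufficiently large fixed group size. Otherwise, it is inconsistent for a dense set of distributions of the groups. For the nuclear norm relaxation, the corresponding condition is closure under inversion. Among graphical models, the first condition selects exactly the chordal graphs, and the second the disjoint unions of cliques.

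## I. Introduction

Heterogeneous data often arrive as a long sequence of short blocks. The covariance changes between blocks, while the mechanism that constrains it remains the same. Soloveychik and Wiesel [1] modeled this by $K$ Gaussian groups of $n$ samples whose inverse covariances (concentrations) span an unknown low dimensional subspace. Their Joint Inverse Covariance Estimation (JICE) algorithm relaxes the rank constraint to a nuclear norm penalty. Its error bound per group does not vanish with $K$, since each group brings new unknowns. The subspace, however, is shared, and the tracking experiment in [1] suggests that it is learned as groups accumulate. We ask for which structures this is true.

This is an incidental parameter problem in the sense of Neyman and Scott [2], so maximum likelihood may fail. Yang and Ma [3] discuss such a failure for shared singular subspaces under additive noise. On the other hand, incidental parameters are harmless for proportional covariances [4] and for covariances that are diagonal in an unknown basis [5]. Nuclear norm methods have been analyzed for matrices of fixed size [6] and for multi-task regression with scarce data [7]. To our knowledge, the concentration structures that can be learned in this way have not been characterized.

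We give a criterion for the rank constrained likelihood and another for JICE. The first rests on a finite sample result about a single group. Classically, the order $1/n$ bias of the fitted mean of a curved exponential family is governed by a mean curvature [8]. We show that in linear concentration models this term decides exact unbiasedness. If it vanishes throughout the model, the fitted covariance is unbiased at every sample size at which it exists almost surely. If it does not, there is no such sample size at which the fit is unbiased.

Exact unbiasedness was known for models closed under inversion [9], and follows easily from the regression formulae for decomposable graphs [10]. Our contributions here are the criterion for arbitrary subspaces and the converse for graphs. The criterion also extends the minimum variance unbiased estimator (MVUE) of Wiesel, Eldar and Hero [11] beyond decomposable graphs. Chordality is known to characterize graphs with a rational maximum likelihood estimator (MLE) [12], [13], but we show that for general subspaces rationality is a different property.

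Section II sets up the problem and lists examples. Section III gives the unbiasedness criterion, and Section IV the two consistency theorems. Section V classifies the standard structures. The longer proofs are in the Appendix.

We write $\mathcal S(p)$ for the space of real symmetric $p\times p$ matrices, of dimension $l=p(p+1)/2$, with $\langle A,B\rangle=\operatorname{Tr}(AB)$. The Frobenius, spectral and nuclear norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$, and $|A|$ is the determinant. The symbol $A\otimes B$ denotes the operator $X\mapsto\langle B,X\rangle A$. For a subspace $L\subset\mathcal S(p)$, $L_+$ is the set of its positive definite elements, $\Pi$ is the orthogonal projection onto $L$, and $A^\perp=A-\Pi A$. The letter $c$ denotes constants that may change between formulae.

## II. Problem Formulation and Examples

Let $L\subset\mathcal S(p)$ have dimension $r$, with $L_+\neq\emptyset$. Let $\mathcal P$ be the set of compactly supported probability laws on $L_+$ whose support spans $L$. Density in $\mathcal P$ refers to total variation distance. The concentrations $T_1,\dots,T_K$ are drawn independently from $\mu\in\mathcal P$. Given them, we observe independent vectors
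$$x_k^i\sim\mathcal N(0,T_k^{-1}),\qquad i=1,\dots,n,\quad k=1,\dots,K,$$
with sample covariances $S_k=\frac1n\sum_i x_k^i(x_k^i)^T$. The dimensions $p,r,n$ are fixed and $K\to\infty$.

Put $\ell(S,T)=\langle S,T\rangle-\log|T|$ for $T\succ0$, and $\ell=+\infty$ otherwise. The joint maximum likelihood (JML) estimator of the structure is
$$\widehat L_K\in\operatorname*{argmin}_{\dim L'=r}\ \frac1K\sum_{k=1}^K\ \inf_{T\in L'}\ell(S_k,T).\tag{1}$$
Its relaxation, JICE, solves
$$\min_{\widetilde T_1,\dots,\widetilde T_K}\ \frac1K\sum_{k=1}^K\ell(S_k,\widetilde T_k)+\frac{\lambda}{\sqrt K}\big\|[\operatorname{vec}\widetilde T_1,\dots,\operatorname{vec}\widetilde T_K]\big\|_*.\tag{2}$$
The full vectorization and the $K^{-1/2}$ scale of the penalty follow the analysis in [1].

Two properties of $L$ will matter. We call $L$ *closed under inversion* if $T^{-1}\in L$ for all $T\in L_+$. These are the Jordan algebra models of [9].

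For the second property, fix $T\in L_+$. Choose a basis $U_1,\dots,U_r$ of $L$ that is orthonormal in the Fisher inner product $\langle U,V\rangle_T=\operatorname{Tr}(T^{-1}UT^{-1}V)$, and set
$$H(T)=\sum_{j=1}^rU_jT^{-1}U_j.\tag{3}$$
This matrix does not depend on the basis, and $0\preceq H(T)\preceq rT$. We call $L$ *minimal* if
$$H(T)\in L\qquad\text{for all }T\in L_+.\tag{4}$$
The word is used as for minimal surfaces. The Fisher connection of the positive definite cone satisfies $\nabla_UU=-UT^{-1}U$ for constant fields [14], so (4) says that $L_+$ has zero mean curvature. Since $H$ is rational, (4) can be tested at one generic point. It is invariant under congruences $L\mapsto gLg^T$.

The following examples are justified below.

- **Diagonal, block diagonal and circulant** structures are closed under inversion and minimal.
- **Banded** structures of bandwidth $1\le b\le p-2$ are minimal, but not closed under inversion.
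- **Sparse** structures are minimal exactly when the graph is chordal.
- **Banded circulant** structures with $1\le b<\lfloor p/2\rfloor$ and **Toeplitz** structures with $p\ge3$ have neither property.

## III. Exact Unbiasedness Criterion

Consider one group with concentration $T\in L_+$ and sample covariance $S$. We recall the standard description of the MLE [12]. The statistic $\sigma=\Pi S$ is sufficient. The MLE exists exactly when $\sigma$ belongs to the open convex cone
$$\mathcal C=\{\Pi Q:\ Q\succ0\}\subset L.$$
It is then the unique $\widehat T=\widehat T(\sigma)\in L_+$ whose inverse $\widehat Q=\widehat Q(\sigma)$ satisfies $\Pi\widehat Q=\sigma$. The map $\widehat T:\mathcal C\to L_+$ is a diffeomorphism. We call $n$ *admissible* if $\sigma\in\mathcal C$ almost surely. Every $n\ge p$ is admissible, and smaller values often are.

Fix $T_0\in L_+$. For $Q\succeq0$, the identity $\langle T_0,Q\rangle=\langle T_0,\Pi Q\rangle$ gives $\|Q\|\le c\|\Pi Q\|$. Together with $\langle S,\widehat T\rangle=p$, this yields
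$$\|\widehat Q\|\le c\|\sigma\|\le c\|S\|,\qquad \|\widehat T\|_2\le p\|S^{-1}\|_2\quad\text{if }S\succ0.\tag{5}$$

Subspaces near $L$ have the form $L_A=\{U+AU:U\in L\}$, with $A:L\to L^\perp$ linear. By the envelope theorem, the gradient of $A\mapsto\min_{T\in L_A}\ell(S,T)$ at $A=0$ is
$$\psi(S)=(S-\widehat Q)\otimes\widehat T.\tag{6}$$
This is one group's contribution to the likelihood equations of (1).

**Theorem 1.** *For every admissible $n$, the following are equivalent:*

1. *$L$ is minimal;*
2. *$\mathbb E_T\widehat Q=T^{-1}$ for all $T\in L_+$;*
3. *$\mathbb E[S\mid\Pi S]=\widehat Q$ almost surely.*

*When $\psi$ is integrable, in particular when $n\ge p+2$, they are also equivalent to:*

4. *$\mathbb E_T\psi(S)=0$ for all $T\in L_+$.*

*Proof.* See the Appendix. ∎

The proof uses a matrix differential equation satisfied by the conditional mean of $S$. Substituting $\widehat Q$ into this equation forces (4). Conversely, (4) produces an explicit solution for large $n$, and analytic continuation in $n$ covers the remaining sample sizes.

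If $L$ is closed under inversion, then $\widehat Q=\Pi S$ is unbiased, so $L$ is minimal. Minimal structures in general retain an exact sampling theory. Let $E_1,\dots,E_r$ be a Frobenius orthonormal basis of $L$, and put
$$G_{ij}(\sigma)=\operatorname{Tr}(\widehat QE_i\widehat QE_j).$$

**Corollary 1.** *Let $L$ be minimal and $n$ admissible. The density of $\sigma$ on $\mathcal C$ is*
$$c_{n,L}\,|T\widehat Q(\sigma)|^{n/2}\,|G(\sigma)|^{-1/2}\,e^{-\frac n2\langle T,\sigma\rangle}.$$
*If $\widehat T$ is integrable, the MVUE of $T$ is $\widehat T-\frac2nH(\widehat T)$.*

*Proof.* See the Appendix. ∎

Thus Barndorff-Nielsen's renormalized saddlepoint approximation [15] is exact in these models. For decomposable graphs, the corollary recovers the hyper Wishart density [10] and the estimator of [11].

## IV. Structure Consistency

### A. The Joint Maximum Likelihood

**Theorem 2.**

*(a) Let $L$ be minimal and $\mu\in\mathcal P$. There is $n_0(\mu)$ such that, for every fixed $n\ge n_0(\mu)$, $\widehat L_K\to L$ in probability. Moreover, writing $\widehat L_K=L_{A_K}$, the sequence $\sqrt K A_K$ converges in law to a centered Gaussian.*

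*(b) Let $L$ be non-minimal and $n\ge p+2$. For a dense set of $\mu\in\mathcal P$, there is a neighborhood of $L$ that almost surely contains no stationary point of the target in (1) for all large $K$.*

*Proof.* See the Appendix. ∎

By part (b), even a local search started at the true structure cannot be consistent.

The dependence of $n_0$ on $\mu$ in part (a) cannot be removed. Take $L=\{\operatorname{diag}(a,a,b,b)\}$ and $L'=\{\operatorname{diag}(a,b,b,b)\}$. At $T=I$, a block of size $k$ contributes $-\frac2nh(nk/2)$ to $\mathbb E\log|\widehat Q|$, where
$$h(x)=x\Big(\log x-\frac{\Gamma'(x)}{\Gamma(x)}\Big)=\frac12+\int_0^\infty e^{-xt}\Big(\frac1{t^2}-\frac1{4\sinh^2(t/2)}\Big)dt.$$
The integrand is positive, so $h$ is strictly convex and $L'$ has the smaller expected target. By continuity, for each $n$ the same holds when $\mu$ is concentrated close enough to $I$. Thus the groups must differ sufficiently for their size.

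### B. The JICE Algorithm

For the solution of (2), put
$$M_K=\frac1K\sum_{k=1}^K\widetilde T_k\otimes\widetilde T_k.$$
Its range is the subspace selected by JICE. Lemma 1 in the Appendix shows that $M_K$ converges in probability to a deterministic operator $M$. We call JICE *consistent* if $\operatorname{range}M=L$.

**Theorem 3.**

*(a) Let $L$ be closed under inversion, $\mu\in\mathcal P$ and $n\ge1$. If*
$$\lambda^2\ge\frac2n\int\|T^{-1}\|_2^2\,d\mu(T),\tag{7}$$
*then $\operatorname{range}M\subset L$. There is $\lambda_0(\mu)>0$ such that JICE is consistent whenever (7) holds and $\lambda\le\lambda_0(\mu)$.*

*(b) Suppose $L$ is not closed under inversion and $r\ge2$. For every $n\ge p$ and every $\lambda>0$, JICE is inconsistent for a dense set of $\mu\in\mathcal P$.*

*Proof.* See the Appendix. ∎

For large $K$, the noise bound in [1, Lemma 2] corresponds to $\lambda=\sqrt{2/n}\,\sup_k\|T_k^{-1}\|_2$. This value satisfies (7). It therefore gives consistency for diagonal and circulant structures at every sufficiently large fixed $n$.

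For banded structures, the relaxation loses the guarantee that JML has. The bias removal step of [1] does not restore it, because that step refits the concentrations inside the subspace already selected.

## V. Classification of Structures

### A. Graphical Models

For a graph $\mathcal G$ on $p$ vertices, let $L_{\mathcal G}$ consist of the symmetric matrices whose off-diagonal entries vanish outside the edges.

**Theorem 4.** *The space $L_{\mathcal G}$ is minimal if and only if $\mathcal G$ is chordal. It is closed under inversion if and only if $\mathcal G$ is a disjoint union of cliques.*

*Proof.* Let $\mathcal G$ be chordal and $n\ge p$. We verify condition 2 of Theorem 1 by induction on $p$. Choose a vertex $v$ whose neighbors form a clique $N$. The model factors into the model of $\mathcal G-v$ and an unconstrained regression of $x_v$ on $x_N$, with coefficient vector $\beta$. Hence $\widehat Q$ restricts to the MLE of the smaller model, and
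$$\widehat Q_{vv}=S_{vv},\qquad \widehat Q_{vu}=\widehat\beta^T\widehat Q_{Nu}\quad(u\ne v).$$
The least squares estimate $\widehat\beta$ has conditional mean $\beta$ given the samples of the other variables. Therefore $\mathbb E\widehat Q_{vu}=\beta^TQ_{Nu}=Q_{vu}$, where $Q=T^{-1}$.

Now suppose $\mathcal G$ has a chordless cycle of length at least four. Deleting one of its vertices, $v_0$, leaves an induced path $P$ with non-adjacent endpoints $a,b$. Take $Q=Q_P\oplus I$, where $(Q_P)_{ij}=2^{-|i-j|}$ along the path. This is the covariance of a Markov chain together with independent variables, so $T=Q^{-1}\in L_{\mathcal G}$.

Let $N_v$ be the set of neighbors of $v$ in $P$. Under $\langle\cdot,\cdot\rangle_T$, the space $L_{\mathcal G}$ is the orthogonal sum of its part supported on $P\times P$, its part supported on $P^c\times P^c$, and the spaces
$$\{ue_v^T+e_vu^T:\ \operatorname{supp}u\subset N_v\},\qquad v\notin P.$$
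The first part contributes nothing to $H(T)_{ab}$, since a path is chordal. Neither does the second. For $U=ue_v^T+e_vu^T$, we have $\langle U,U\rangle_T=2u^TQu$, and the $P\times P$ block of $UQU$ is $uu^T$. Consequently,
$$H(T)_{ab}=\frac12\sum_{v\notin P:\ a,b\in N_v}\big[(Q_{N_vN_v})^{-1}\big]_{ab}.$$
A subsequence of a Markov chain is a Markov chain, so a summand vanishes unless $N_v=\{a,b\}$. In that case it equals $-Q_{ab}/(1-Q_{ab}^2)<0$. This case occurs for $v_0$, and so $H(T)\notin L_{\mathcal G}$.

Finally, expanding $(I-tU)^{-1}$ shows that closure under inversion implies closure under squaring. Squaring the adjacency matrix then shows that vertices with a common neighbor are adjacent. The converse is immediate. ∎

### B. Circulant and Other Commuting Models

The next result covers all subspaces of circulant matrices and all structures with $r=2$.

**Theorem 5.** *Suppose that, after a congruence, every $U\in L$ equals $\operatorname{diag}(a_1(U),\dots,a_p(U))$. Then $L$ is minimal if and only if the functionals $a_i$ have exactly $r$ distinct directions.*

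*Proof.* With $r$ directions, a diagonal congruence turns $L$ into the space of diagonal matrices that are constant on the blocks of a partition. This space is closed under inversion, hence minimal.

For the converse we use induction on $r$. The $a_i$ span $L^*$, so there are at least $r$ directions, and the case $r=1$ is trivial. For $r=2$, fix $T\in L_+$. By (3) and (4), the quadratic form
$$a\mapsto a(U_1)^2+a(U_2)^2-a(T)\,a(H(T))$$
on $L^*$ vanishes at every $a_i$. It is positive at a nonzero $a$ with $a(T)=0$. A nonzero binary quadratic form vanishes in at most two directions, as required.

Let $r\ge3$, and let $\Phi$ be a nonzero proper face of the polyhedral cone $\overline{L_+}$. Let $J$ index the functionals vanishing on $\Phi$. Multiply the diagonal entries in $J$ by $t\to\infty$. The resulting congruent copies of $L$ converge to the block diagonal sum of $\operatorname{span}\Phi$ and the restriction $L|_J$. Condition (4) passes to this limit by continuity, and then to each block. Thus both summands are minimal.

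Take $\Phi$ to be a facet, cut out by $a_1$, say. By induction, the nonzero restrictions of the $a_i$ to $\operatorname{span}\Phi$ have $r-1$ directions. Hence $\Phi$ is simplicial, and every $a_i$ vanishes on one of its $r-1$ facets. For each of these faces, the corresponding $L|_J$ has dimension two. It therefore contributes at most one direction besides $a_1$. This gives at most $r$ directions in total. ∎

A banded circulant matrix has eigenvalues $t_0+2\sum_{j=1}^bt_j\cos(2\pi jk/p)$. For $1\le b<\lfloor p/2\rfloor$, these give $\lfloor p/2\rfloor+1$ directions, while $r=b+1$. An intersection of two minimal structures can thus fail to be minimal.

### C. Toeplitz and Generic Models

For Toeplitz matrices, the normalized symmetric diagonals form an orthonormal basis at $T=I$. Formula (3) gives
$$H(I)_{11}-H(I)_{22}=\frac12-\frac1{2(p-1)},$$
so $H(I)$ is not Toeplitz when $p\ge3$.

For $p\ge3$ and $2\le r\le l-1$, almost every structure is non-minimal. Since (4) is a rational identity, one example in each dimension suffices. Put
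$$U_\theta=\sqrt{2/3}\,\operatorname{diag}\big(\cos\theta,\cos(\theta+2\pi/3),\cos(\theta+4\pi/3),0,\dots,0\big).$$
Choose an $(r-1)$-dimensional space $L_0\ni I$ orthogonal to all $U_\theta$, and let $L=L_0\oplus\mathbb RU_\theta$. The derivative $U_\theta'$ lies in $L^\perp$. The function $\langle U_\theta',H(I)\rangle$ is a first harmonic in $\theta$ plus a nonzero multiple of $\sin3\theta$, so it cannot vanish identically.

A rational MLE does not imply minimality. The space
$$\left\{\begin{pmatrix}u&0&w\\0&u&0\\w&0&v\end{pmatrix}\right\}$$
has a rational MLE, obtained by regressing $x_1$ on $x_3$ and pooling the residuals with $x_2$. Yet $H(I)=\operatorname{diag}(1,\frac12,\frac32)$ lies outside it.

## VI. Conclusion

When the group size is fixed, the geometry of the structure determines whether the likelihood learns it. The rank constrained likelihood requires zero mean curvature, and its nuclear norm relaxation requires closure under inversion. The negative statements concern these two estimators and hold for dense sets of laws, so special laws may escape them. We have not bounded $n_0(\mu)$ explicitly, and Theorem 2(b) leaves out $n=p$ and $n=p+1$. Condition (4) decides any given structure, but an explicit list of all minimal structures remains open.

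## Appendix

We use four standard facts.

- **Completeness.** If $\mathbb E_Tf(\sigma)=0$ for all $T$ in a nonempty open subset of $L_+$, then $f(\sigma)=0$ almost surely. This is uniqueness of Laplace transforms, and it holds for every $n$.
- **Inverse moments.** For $n\ge p$, $(S^{-1})_{ii}$ is distributed as $nT_{ii}/\chi^2_{n-p+1}$. Thus $\mathbb E\|S^{-1}\|^q$ is finite for $q<(n-p+1)/2$ and stays bounded as $n\to\infty$.
- **Wald's theorem** [16, Thm. 5.14]. Suppose a loss is bounded below and lower semicontinuous in the parameter, and its mean has a unique minimizer. Then sample minimizers that lie in a fixed compact set with probability tending to one converge to it in probability.
- **Asymptotic normality** [16, Thm. 5.41]. Suppose an estimating function has zero mean, finite variance and nonsingular mean derivative at the true parameter, and its second derivatives are continuous and locally dominated by an integrable function. Then the error of a consistent root, multiplied by $\sqrt K$, is asymptotically centered Gaussian.

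### Proof of Theorem 1

Put $s=n/2$ and $S=XX^T/n$, where $X\in\mathbb R^{p\times n}$. Let $\nu$ be the image of Lebesgue measure under the proper map $X\mapsto\Pi S$. Let $R(\sigma)=\mathbb E[S\mid\Pi S=\sigma]$, which does not depend on $T\in L_+$. After rescaling $\nu$ by a constant, Gaussian integration gives, for $\Omega\in L_+$,
$$\int e^{-\langle\Omega,\sigma\rangle}d\nu=|\Omega|^{-s},\qquad \int e^{-\langle\Omega,\sigma\rangle}R\,d\nu=s|\Omega|^{-s}\Omega^{-1}.\tag{8}$$

Completeness shows that conditions 2 and 3 are equivalent. Since $\mathbb E[\psi\mid\sigma]=(R-\widehat Q)\otimes\widehat T$ and $\widehat T\ne0$, it also shows that 3 and 4 are equivalent. For $n\ge p+2$, integrability of $\psi$ follows from (5), the inverse moments and Hölder's inequality.

It remains to compare conditions 1 and 3. Let $\partial_i$ denote differentiation along $E_i$. For scalar $f$ and matrix valued $F$, write
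$$\nabla f=\sum_iE_i\,\partial_if,\qquad DF=\sum_iE_i\,\partial_iF,$$
where the second sum uses matrix products. Abbreviate $H=H(\widehat T(\sigma))$, and let $G^{ij}$ be the entries of $G^{-1}$. Then $H=\sum_{i,j}G^{ij}E_i\widehat QE_j$. Differentiating $\Pi\widehat Q=\sigma$ gives
$$\Pi\,\partial_i\widehat Q=E_i,\qquad \partial_i\widehat Q=\sum_jG^{ij}\widehat QE_j\widehat Q.$$
It follows that
$$D\widehat Q=H\widehat Q,\qquad \nabla\log|\widehat Q|=\widehat T,\qquad \partial_i\log|G|=2\langle\partial_i\widehat Q,H\rangle.\tag{9}$$

*Condition 3 implies condition 1.* We integrate by parts, as in the Stein–Haff identity [17]. For $\varphi\in C_c^\infty(L)$,
$$\sum_{k=1}^n\frac{\partial}{\partial X_{ik}}\big(\varphi(\Pi S)X_{jk}\big)=2\big[(\nabla\varphi)S+s\varphi I\big]_{ij}.$$
The left side integrates to zero over $X$. Therefore $D(R\nu)=s\nu I$ in the sense of distributions.

If $R=\widehat Q$, the product rule and (9) give $(\nabla\nu+H\nu)\widehat Q=s\nu I$ on $\mathcal C$. Equivalently,
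$$\nabla\nu=(s\widehat T-H)\nu.\tag{10}$$
Both $\nabla\nu$ and $\widehat T$ take values in $L$, so $H^\perp\nu=0$.

The $L$ component of (10) expresses each first derivative of $\nu$ as a smooth multiple of $\nu$. Iterating in local Sobolev spaces shows that $\nu$ has a smooth density on $\mathcal C$. Along any segment, this density solves a homogeneous linear differential equation. It is not identically zero because $n$ is admissible, so it is everywhere positive. Hence $H^\perp=0$ on $\mathcal C$, which is (4).

*Condition 1 implies condition 3.* Treat $s$ as a free real parameter, and define
$$m_s=|\widehat Q|^s|G|^{-1/2}\quad\text{on }\mathcal C.$$
Since $H\in L$, we have $\langle\partial_i\widehat Q,H\rangle=\langle E_i,H\rangle$. Thus (9) yields
$$\nabla m_s=(s\widehat T-H)m_s,\qquad D(m_s\widehat Q)=s\,m_sI.\tag{11}$$

To control the boundary, choose a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. Put $\chi_j=\chi(j^{-1}\log|\widehat Q|)$. Then $\chi_j\to1$ on $\mathcal C$, and $\nabla\chi_j=\varepsilon_j\widehat T$ for a scalar function satisfying $|\varepsilon_j|\le c/j$.

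By (5), the set $\{\sigma\in\mathcal C:|\widehat Q|\ge e^{-2j}\}$ is closed in $L$, and $\widehat T$ grows at most polynomially on it. So does $m_s$, because $G\succeq\lambda_{\min}(\widehat Q)^2I$. Extending by zero, we obtain on all of $L$
$$D(\chi_jm_s\widehat Q)=(s\chi_j+\varepsilon_j)m_sI.\tag{12}$$

For $\Omega\in L_+$, the factor $e^{-\langle\Omega,\sigma\rangle}$ decays exponentially on $\mathcal C$. If $s\ge r$, the lower bound on $G$ makes $m_s$ polynomially bounded on all of $\mathcal C$. We can then define
$$v(\Omega)=\int_{\mathcal C}e^{-\langle\Omega,\sigma\rangle}m_s\,d\sigma,\qquad V(\Omega)=\int_{\mathcal C}e^{-\langle\Omega,\sigma\rangle}m_s\widehat Q\,d\sigma.$$
Integrate (12) against the exponential and let $j\to\infty$. This gives $\Omega V=svI$. Moreover, $\Pi V=-\nabla v$, so $\nabla\log v=-s\,\Pi\Omega^{-1}$. Consequently, for some $\gamma_s>0$,
$$v(\Omega)=\gamma_s|\Omega|^{-s},\qquad V(\Omega)=\gamma_s\,s|\Omega|^{-s}\Omega^{-1}\qquad(s\ge r).\tag{13}$$

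We reach smaller sample sizes by continuation in the exponent, a device due to M. Riesz [18]. Formulae (8) and (13) extend analytically to $\Omega=T_0+\mathrm iY$, with $Y\in L$. For $f\in C_c^\infty(\mathcal C)$, scalar or matrix valued, let $f^\vee(\Omega)=\int f(\sigma)e^{\operatorname{Tr}(\Omega\sigma)}d\sigma$. Fix a scalar $\varphi\in C_c^\infty(\mathcal C)$ and set
$$\Delta(s)=\int_L|\Omega|^{-s}\Big[s\,\Omega^{-1}\varphi^\vee(\Omega)-(\varphi\widehat Q)^\vee(\Omega)\Big]\,dY.$$

The transforms decay faster than any power of $\|Y\|$, and $\Omega^{-1}$ is bounded. Also, $|\Omega|=|T_0|\prod_k(1+\mathrm iy_k)$, where the $y_k$ are the real eigenvalues of $T_0^{-1}Y$. Hence $|\Omega|^{-s}$ grows at most polynomially, locally uniformly in complex $s$. The function $\Delta$ is therefore entire.

For real $s\ge r$, Fourier inversion and (13) show that both terms of $\Delta(s)$ equal $(2\pi)^r\gamma_s^{-1}\int\varphi m_s\widehat Q\,d\sigma$. Thus $\Delta\equiv0$. At $s=n/2$, Fourier inversion and (8) now give
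$$\int\varphi\,(R-\widehat Q)\,d\nu=0.$$
Since $\varphi$ is arbitrary and $\nu$ is concentrated on $\mathcal C$, condition 3 follows. ∎

### Proof of Corollary 1

Take $s=n/2$. By (10) and (11), the density of $\nu$ and the function $m_s$ have the same logarithmic gradient on the connected set $\mathcal C$. They are therefore proportional, which gives the density of $\sigma$.

Next, integrate $\nabla(\chi_jm_s)$ against $e^{-s\langle T,\sigma\rangle}$. By (11),
$$sT\,\mathbb E_T\chi_j=\mathbb E_T[\chi_j(s\widehat T-H)]+\mathbb E_T[\varepsilon_j\widehat T].$$
Since $0\preceq H\preceq r\widehat T$, dominated convergence gives $T=\mathbb E_T[\widehat T-H/s]$. An unbiased function of a complete sufficient statistic is the MVUE. ∎

### Proof of Theorem 2

For $S\succ0$, put
$$d(L';S)=\inf_{T\in L'}\ell(S,T)-\log|S|-p\ \ge0,\qquad F_n(L')=\mathbb E\,d(L';S).$$
Program (1) minimizes the sample mean of $d$. The sublevel sets of $\ell(S,\cdot)$ are compact, locally uniformly in $S\succ0$. Hence $d$ is jointly lower semicontinuous.

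Let $\mathcal B$ be a closed ball around $A=0$ on which $T_0+AT_0\succeq T_0/2$. The bounds (5) hold uniformly for the spaces $L_A$ with $A\in\mathcal B$. The function $A\mapsto d(L_A;S)$ is smooth there, and its gradient is bounded by $c\|S\|\|S^{-1}\|$. The Hessian of $\ell(S,\cdot)$ at $T$ is at least $\|T\|_2^{-2}\,\mathrm{Id}$. Implicit differentiation therefore bounds $d$ and its first three derivatives by a polynomial in $\|S\|$ and $\|S^{-1}\|$.

*Part (b).* By Theorem 1, $\mathbb E_{T_*}\psi\ne0$ for some $T_*\in L_+$. The laws satisfying $\int\mathbb E_T\psi\,d\mu\ne0$ are dense, since any other law can be mixed with a small point mass at $T_*$.

For such a law, the gradient of $F_n$ is continuous and nonzero at $A=0$. The integrable gradient bound gives a uniform strong law on $\mathcal B$. Thus, almost surely, the sample gradient eventually has no zero in a fixed smaller ball.

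*Part (a).* As $n\to\infty$, $S\to T^{-1}$ in probability, and every fixed moment of $S$ and $S^{-1}$ is eventually bounded. The derivative bounds imply that $F_n$ converges in $C^2(\mathcal B)$ to
$$F_\infty(L')=\int d(L';T^{-1})\,d\mu(T).$$
Among $r$-dimensional spaces, this function vanishes only at $L$. Its Hessian at $A=0$ is the quadratic form
$$A\mapsto\int\min_{U\in L}\langle AT-U,AT-U\rangle_T\,d\mu(T).$$
This form is positive definite, because $AT\in L^\perp$ and the support of $\mu$ spans $L$.

Shrink $\mathcal B$ so that $F_n$ has positive definite Hessian on it for all large $n$. By Theorem 1, the gradient of $F_n$ at $A=0$ is exactly zero. Thus $L$ is its unique minimizer in $\mathcal B$.

The complement of the interior of $\mathcal B$ in the Grassmannian is compact. Lower semicontinuity and Fatou's lemma bound $F_n$ away from zero there for large $n$, whereas $F_n(L)\to0$. Hence $L$ is the unique global minimizer for all $n\ge n_0(\mu)$. Enlarge $n_0$ so that the polynomial bounds are square integrable. Wald's theorem and the asymptotic normality theorem complete the proof. ∎

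### Proof of Theorem 3

For a square integrable random matrix $W$, define $\|W\|_*=\operatorname{Tr}\big[(\mathbb E\,W\otimes W)^{1/2}\big]$. This is the nuclear norm of the operator $B\mapsto\langle W,B\rangle$ from $\mathcal S(p)$ into $L^2$.

**Lemma 1.** *The functional $\mathbb E\,\ell(S,W)+\lambda\|W\|_*$ has a unique minimizer among square integrable functions $W$ of $S$. With $Z=W^{-1}-S$, it is characterized by*
$$\mathbb E[Z\otimes Z]\preceq\lambda^2\mathrm{Id},\qquad \mathbb E\langle Z,W\rangle=\lambda\|W\|_*.\tag{14}$$
*The same holds among $L$-valued functions of $S$, or of $\sigma$, with $\Pi Z$ in place of $Z$. For the unrestricted minimizer, $M_K\to M=\mathbb E[W\otimes W]$ in probability.*

*Proof.* The functional is proper, strictly convex, lower semicontinuous and coercive on a Hilbert space. It therefore has a unique minimizer. The penalty is continuous, so the subdifferential sum rule applies. Perturbing $W$ on events where $W$ and $W^{-1}$ are bounded identifies the subgradient of the loss as $-Z$. Duality of the nuclear and spectral norms then gives (14). The restricted problems are treated identically.

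For convergence, we use the variational formula familiar from multi-task feature learning [19]:
$$\|W\|_*=\min_{\Theta\succeq0}\tfrac12\big(\mathbb E\,q_\Theta(W)+\operatorname{Tr}\Theta\big).$$
Here $\Theta$ is an operator on $\mathcal S(p)$, and $q_\Theta(W)=\langle W,\Theta^\dagger W\rangle$ on its range and $+\infty$ elsewhere. The only minimizer is $\Theta=(\mathbb E\,W\otimes W)^{1/2}$. Put
$$g(\Theta;S)=\inf_W\big[\ell(S,W)+\tfrac\lambda2q_\Theta(W)\big]+\tfrac\lambda2\operatorname{Tr}\Theta.$$
When the infimum is finite, it is attained at a point with $\lambda q_\Theta(W)\le p$, and this point is a bounded function of $S$. Exchanging the minimizations shows that $M_K^{1/2}$ minimizes the sample mean of $g$, and that $M^{1/2}$ is the unique minimizer of its expectation.

The function $g$ is lower semicontinuous in $\Theta$. From $\ell(S,W)\ge-p\log\|W\|$ and $q_\Theta(W)\ge\|W\|^2/\operatorname{Tr}\Theta$, we get
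$$g(\Theta;S)\ge-c-\tfrac p2\log\operatorname{Tr}\Theta+\tfrac\lambda2\operatorname{Tr}\Theta.$$
Since $g(\mathrm{Id};S)$ is integrable, the sample minimizers eventually lie in a fixed compact set. Wald's theorem applies. ∎

*Part (a).* Since $T^{-1}\in L$, we have $\mathbb E_TS^\perp=0$ for all $T\in L_+$. Completeness gives $\mathbb E[S^\perp\mid\sigma]=0$. Let $W$ be the minimizer among $L$-valued functions of $\sigma$. Then $Z=z-S^\perp$, where $z=W^{-1}-\sigma\in L$. The cross terms vanish, so
$$\mathbb E[Z\otimes Z]=\mathbb E[z\otimes z]\oplus\mathbb E[S^\perp\otimes S^\perp].$$
The first block is at most $\lambda^2\mathrm{Id}$ by Lemma 1. The second satisfies the same bound by (7), because
$$\operatorname{Var}_T\langle B,S\rangle=\tfrac2n\operatorname{Tr}\big[(BT^{-1})^2\big]\le\tfrac2n\|T^{-1}\|_2^2\|B\|^2.$$
Also $\langle Z,W\rangle=\langle z,W\rangle$. Hence (14) holds, $W$ is the unrestricted minimizer, and $\operatorname{range}M\subset L$.

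Suppose the inclusion were strict along a sequence of pairs $(n,\lambda)$ satisfying (7) with $\lambda\to0$. Both $\mathbb E\|W^{-1}-S\|^2$ and $\mathbb E\|S-T^{-1}\|^2$ are at most $l\lambda^2$. Thus $W-T\to0$ in probability. Each $W$ takes values in a hyperplane of $L$, and a subsequential limit of these hyperplanes would support $\mu$. This contradicts $\mu\in\mathcal P$.

*Part (b).* Suppose JICE is consistent on a nonempty open subset of $\mathcal P$. Choose $\mu_0$ in this subset whose support has interior in $L$. Let $W$ be its minimizer, let $\Theta=M^{1/2}|_L$, and put $z=\Pi Z$.

In an eigenbasis of $\Theta$, condition (14) is a case of equality in the Cauchy–Schwarz inequality. It gives
$$z=\lambda\Theta^{-1}W,\qquad \mathbb E[z\otimes z]=\lambda^2\mathrm{Id}_L,\qquad \mathbb E[Z^\perp\otimes z]=0.\tag{15}$$
The last identity holds because the positive semidefinite operator $\lambda^2\mathrm{Id}-\mathbb E[Z\otimes Z]$ has a zero diagonal block.

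By the first identity, $W=W(\sigma)$ minimizes
$$\langle\sigma,W\rangle-\log|W|+\tfrac\lambda2\langle W,\Theta^{-1}W\rangle$$
over $L_+$. This defines a diffeomorphism $W:L\to L_+$, which is in particular smooth at $\sigma=0$. It is bounded on $\mathcal C$, since $\langle\sigma,W\rangle+\lambda\langle W,\Theta^{-1}W\rangle=p$. Keep the functions $W(\sigma)$ and $z(\sigma)=\lambda\Theta^{-1}W(\sigma)$ fixed, and set
$$\rho(\sigma)=\big(W(\sigma)^{-1}\big)^\perp=\widehat Q(\sigma+z(\sigma))^\perp,\qquad \xi=\mathbb E[Z^\perp\mid\sigma]=\rho-R^\perp.$$

We first show that $\xi=0$. Let $f$ be continuous and orthogonal in $L^2(\mu_0)$ to the constants and to all entries of $T\mapsto\mathbb E_T[z\otimes z]$. For small $\varepsilon$, the law $\mu=(1+\varepsilon f)\mu_0$ preserves the first two identities of (15). By Lemma 1, $W$ is still the minimizer among $L$-valued functions. Consistency at $\mu$ makes it the unrestricted minimizer, so the third identity also persists. Thus $f$ is orthogonal to every entry of $\mathbb E_T[\xi\otimes z]$.

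It follows that, on the support of $\mu_0$, these entries are affine functions of $\mathbb E_T[z\otimes z]$. By completeness,
$$z_i\,\xi=P_i(z)\quad\text{almost surely},\qquad i=1,\dots,r,$$
where each $P_i$ is an $L^\perp$-valued even polynomial of degree at most two. For $n\ge p$, $\sigma$ has a positive density on $\mathcal C$, so $z$ has a positive density on an open set. Hence $z_2P_1=z_1P_2$ as polynomials, and $z_1$ divides $P_1$. Therefore $\xi=Bz$ for a linear map $B$. Now (15) gives $0=\mathbb E[\xi\otimes z]=\lambda^2B$.

We have shown that $\rho=R^\perp$ almost everywhere on $\mathcal C$. Scaling the samples gives $R(t\sigma)=tR(\sigma)$ almost everywhere, for each $t>0$. By continuity, $\rho(t\sigma)=t\rho(\sigma)$ on $\mathcal C$. Let $t\to0$ and use smoothness at the origin. This shows that $\rho(\sigma)=B'\sigma$ on $\mathcal C$ for a linear map $B'$.

Now let $t\to\infty$. Since $z$ is bounded on $\mathcal C$,
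$$B'\sigma=\widehat Q\big(\sigma+z(t\sigma)/t\big)^\perp\longrightarrow\widehat Q(\sigma)^\perp.$$
Thus $\widehat Q(\sigma)^\perp=B'\sigma$ on $\mathcal C$. The definition of $\rho$ then gives $B'\sigma=B'(\sigma+z(\sigma))$. As $z$ ranges over an open set, $B'=0$. Hence $\widehat Q(\sigma)\in L$ for every $\sigma\in\mathcal C$, and $L$ is closed under inversion, contrary to the assumption. ∎
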